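# THE TRAINING COST OF NOISE IN CONVEX SEMI-BLIND EQUALIZATION OF LOSSLESS CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed training equalizes a noiseless channel from logarithmically many training symbols by minimizing the peak of the equalizer output. We determine how much of this saving survives Gaussian noise. We consider BPSK over a lossless two-branch channel that is much shorter than the equalizer, which has $M$ coefficients. The receiver minimizes any convex function of its outputs that is invariant under permutations and sign changes of $N\ge M$ data outputs, subject to a condition excluding ties. For a signal-to-noise ratio (SNR) $\Gamma$ with $(\ln M)^5\le\Gamma=o(M/\ln M)$, retaining a fraction $\rho$ of the optimal signal-to-interference-plus-noise ratio (SINR) asymptotically requires $\rho M/((1-\rho)\Gamma)$ training symbols, however large $N$ is. When $\Gamma=O(\ln N)$, the requirement sharpens to

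$$\frac{M}{1-\rho}\left(\sqrt{\frac{\rho}{\Gamma}}+\frac1{\sqrt{2\ln N}}\right)^2 .$$

A smoothed peak cost attains this value if the channel length is $o(\sqrt{M/\ln M})$.

***Index Terms***— Adaptive Equalization, Semi-Blind Equalization, Compressed Training, Convex Optimization, Lower Bounds

## 1. INTRODUCTION

Training symbols occupy bandwidth, and semi-blind equalizers try to replace most of them with knowledge of the constellation. Convex costs are attractive for this purpose because they have no false local minima. The peak of the equalizer output is such a cost [1].

Yılmaz and Erdoğan [2] minimize the peak subject to reproducing the training symbols. For a noiseless channel and a sufficiently long packet, they prove that about $2\log_2L_G$ training symbols give perfect equalization, where $L_G$ is the length of the combined response. They propose logarithmic training for high SNR as well. Their later work combines the peak with a least-squares training term [3] and extends the approach to massive MIMO [4].

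In this article, we prove a converse for every symmetric convex cost, on channels for which the ideal equalizer causes no noise enhancement. In the SNR range stated above, logarithmic training loses an unbounded number of decibels, and neither a longer packet nor a different convex cost prevents this. For sufficiently short channels we also find the exact trade-off between training, packet length and SNR.

The obstruction has a simple origin. The ideal output carries noise of variance $1/\Gamma$. An equalizer that merely interpolates $L_T$ training symbols has output variance about $L_T/M$. If $L_T\ll M/\Gamma$, the interpolator has the smaller outputs even far into the tails, so the cost prefers it.

The classical rule of Reed, Mallett and Brennan [5] prescribes about $2M$ snapshots for a 3 dB loss. The corresponding training length here, with unlimited data, is $M/\Gamma$. The factor $2\ln N$ is familiar from the face thresholds of Donoho and Tanner [6]. Barriers for whole classes of convex estimators are known in regression with independent samples [7, 8]. Our penalty is instead built from unlabeled, overlapping windows of one sequence. We are not aware of an earlier converse for compressed training in noise.

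Section 2 gives the model and Section 3 defines the receivers. Section 4 contains the results and their proofs. Section 5 evaluates the resulting training rule.

## 2. COMMUNICATION SETUP

We use the scenario of [2], with noise added:

- The symbols $s_n$, $n\in\mathbb Z$, are independent uniform signs. They are known on an interval $T$ of length $L_T\ge1$. The receiver also uses a fixed set $D$ of $N$ data positions, disjoint from $T$.
- The branch signals are $y^{(i)}=h^{(i)}*s+\sigma\eta^{(i)}$, $i=1,2$, with independent standard white Gaussian noises. We put $\Gamma=\sigma^{-2}$.
- The real channels have $L_C$ taps and are *lossless*: $|H_1|^2+|H_2|^2=1$ on the unit circle. Normalized Golay pairs are examples.
- The equalizer $w$ has $L_E$ taps per branch. We put $M=2L_E$ and $L_G=L_C+L_E-1$. The target delay satisfies $L_C-1\le d\le L_E-1$, and $z_n$ denotes the output at time $n+d$.

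Throughout, $M\to\infty$, $L_C=o(M)$ and $N\ge M$. "With high probability" (w.h.p.) means with probability tending to one.

We first change coordinates. Let $H^*$ denote the time reverse of $H$, and put
$$x=H_1^*y^{(1)}+H_2^*y^{(2)},\qquad \sigma\zeta=H_2y^{(1)}-H_1y^{(2)}.$$
This transformation is unitary at every frequency. Hence $x=s+\sigma\xi$, where $\xi,\zeta$ are independent standard white Gaussian sequences, independent of $s$.

The output is $Gx+F\zeta$, with $G=W_1H_1+W_2H_2$ and $F=\sigma(W_1H_2^*-W_2H_1^*)$. Conversely,
$$W_1=GH_1^*+FH_2/\sigma,\qquad W_2=GH_2^*-FH_1/\sigma .$$
After shifting the time index of $\zeta$, we obtain
$$z_n=\sum_{j\in I}(g_jx_{n-j}+f_j\zeta_{n-j}),\qquad I=\{-d,\dots,L_G-1-d\}.\tag{1}$$
The inverse formulas show that every pair $(g,f)$ supported on $I_0=\{L_C-1-d,\dots,L_E-1-d\}$ comes from an equalizer. Both $I$ and $I_0$ contain $0$ and have $(\frac12+o(1))M$ elements.

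Write $w=(a,u)$, where $a=g_0$ and $u$ lists all other coefficients in (1). Then
$$z_n=ax_n+\langle u,\varphi_n\rangle=as_n+r_n,$$
where $\varphi_n$ lists the corresponding samples. The variance $\nu^2=\nu(w)^2$ of the error $r_n$ satisfies
$$\sigma^2a^2+\|u\|^2\le\nu^2\le\sigma^2a^2+(1+\sigma^2)\|u\|^2 .\tag{2}$$
The SINR is $a^2/\nu^2$, and its maximum is $\Gamma$. We call $\rho(w)=\mathrm{SINR}/\Gamma$ the *efficiency*, with $\rho(0)=0$.

The error $r_n$ is a linear functional, of Euclidean norm $\nu$, of the window
$$X_n=(s_{n-j},\xi_{n-j},\zeta_{n-j})_{j\in I}.$$
Windows at distance at least $M$ involve disjoint sets of variables.

## 3. CONVEX COMPRESSED TRAINING RECEIVERS

The receiver of [2] is

*Setting I:* $\quad$ minimize $\|z\|_\infty$ subject to $z_T=s_T$.

We study the more general

*Setting C:* $\quad$ minimize $J(w)=\Psi(z_T,z_D)$.

Here $\Psi$ is convex, takes values in $\mathbb R\cup\{+\infty\}$, and is invariant under permutations and sign changes of the entries of $z_D$. Its choice may depend on $s_T$, the channel and all system parameters, but not on the received samples. Minimizers are understood to have finite cost. Setting C includes Setting I, its penalized and constrained least-squares versions, and all $\ell_p$ costs with $p\ge1$.

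Some condition on ties is needed, since $\Psi$ could be constant. We call $\Psi$ *strict* if $\Psi(z_T,cz_D)<\Psi(z_T,z_D)$ whenever $0<c<1$, $z_D\ne0$ and the right side is finite. A *solution* of Setting C means a unique minimizer, or any minimizer if $\Psi$ is strict. Setting I with the peak taken over $D$ is strict.

Our bound is attained by a strict receiver with a smoothed peak:

*Setting S:* $\quad$ minimize $\displaystyle\ \ln\sum_{n\in D}\cosh z_n-\frac{\mu}{L_T}\sum_{n\in T}s_nz_n$.

Let $S_m(v)$ be the sum of the $m$ largest magnitudes in a vector $v$. If $S_m(v)\le S_m(z_D)$ for all $m$, then $v$ is a convex combination of signed permutations of $z_D$ [9]. Therefore
$$\Psi(z_T,v)\le\Psi(z_T,z_D).\tag{3}$$
If all the inequalities for $S_m$ are strict, they also hold for a multiple of $v$ by some factor greater than one. In that case (3) is strict, provided $\Psi$ is strict, $v\ne0$ and the right side is finite.

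## 4. ANALYSIS OF THE TRAINING REQUIREMENT

We ask how large the efficiency of a solution can be. The main regime is
$$(\ln M)^5\le\Gamma=o\!\left(\frac M{\ln M}\right),\qquad \frac{L_T\Gamma}{M}\to\alpha\in[0,\infty),\qquad \frac{\Gamma}{2\ln N}\to\beta\in[0,\infty].\tag{A}$$
Define $R(\alpha,\beta)=0$ if $\beta\ge\alpha$, and otherwise
$$R(\alpha,\beta)=\left(\frac{\sqrt{\alpha(1+\alpha-\beta)}-\sqrt\beta}{1+\alpha}\right)^2 .$$
Solving a quadratic shows that, for $0<\rho\le1$,
$$\rho>R(\alpha,\beta)\iff\sqrt{\alpha(1-\rho)}-\sqrt\rho<\sqrt\beta .\tag{4}$$
In particular, $R(\alpha,\beta)\le\alpha/(1+\alpha)$.

**Theorem 4.1.** *Assume (A) and fix $\epsilon>0$. For any sequence of costs $\Psi$, w.h.p. every solution of Setting C has efficiency less than $R(\alpha,\beta)+\epsilon$.*

**Theorem 4.2.** *Assume (A) with $\beta<\alpha$, and $L_C^2\ln M=o(M)$. Let $D$ be at distance more than $M$ from $T$. For every $\epsilon>0$ there is $\mu>1$ such that w.h.p. Setting S has a minimizer, and all its minimizers have efficiency at least $R(\alpha,\beta)-\epsilon$.*

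A receiver can meet the distance condition by discarding at most $2M$ outputs, which does not change $\beta$.

The next result allows any SNR and bounds the SINR itself.

**Theorem 4.3.** *Let $\sigma>0$ be arbitrary, $L_T\to\infty$ and $L_T\le M/(\ln M)^5$. Put $\gamma=\Gamma(1+\Gamma)L_T/L_E$.*

*(a) If $D$ is at distance more than $M$ from $T$, then w.h.p. every solution of Setting C has SINR at most $\max\{(\ln M)^3,5\gamma\}$.*

*(b) Consider the infinite-packet cost $\mathcal L(z_T)+\mathbb E\psi(z)$, where $z$ is the output on a fresh window, $\mathcal L$ is arbitrary, and $\psi:\mathbb R\to\mathbb R$ is convex and not affine. W.h.p. every minimizer has SINR at most $(1+o(1))\gamma$.*

To prove Theorem 4.1, we show that an equalizer with too high an efficiency can be changed so that its training outputs stay fixed while its sorted data outputs shrink. We use the notation
$$V_\ell=\{n:\operatorname{dist}(n,T)\le\ell M\},\quad V=V_{M+1},\quad t_i=\sqrt{2\ln(N/i)},\quad \Delta=3\sqrt{\ln M}.$$
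Thus $|V|\le3M^2$. All error terms below are uniform over the equalizers and index sets concerned.

### 4.1. The sorted outputs

For fixed $w\ne0$, let $r$ have the law of $r_n$, and put
$$\Lambda_w(\lambda)=\ln\mathbb Ee^{\lambda r}=\sum_{j\ne0}\ln\cosh(\lambda g_j)+\frac{\lambda^2}2\left(\sigma^2\|g\|^2+\|f\|^2\right),$$
$$\Phi_w(t)=\inf_{\lambda>0}\frac{\Lambda_w(\lambda)+t^2/2}{\lambda},\qquad t\ge0 .$$
The following estimates use Cramér's classical change of measure.

**Lemma 4.4.** *We have $\Phi_w(0)=0$ and $\sigma|a|\le\Phi_w'\le\nu$. Moreover,*
$$\mathbb P(r>\Phi_w(t))\le e^{-t^2/2},\qquad \mathbb P(r\ge\Phi_w(t)-2\nu)\ge e^{-(t+2)^2/2}.$$

*Proof.* On $[0,\infty)$, the function $\Lambda''$ is nonincreasing, bounded away from zero, and lies between $\sigma^2a^2$ and $\nu^2$. For $t>0$ the infimum is attained where
$$t^2/2=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda y\Lambda''(y)\,dy .$$
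At this point $\Phi(t)=\Lambda'(\lambda)$, $\Phi'(t)=t/\lambda$, and $\lambda^2\Lambda''(\lambda)\le t^2\le\lambda^2\nu^2$. This proves the bounds on $\Phi'$. The upper tail bound is Chernoff's.

Under the law tilted by $e^{\lambda r}$, the variable $r$ has mean $\Phi(t)$ and standard deviation at most $\min(\nu,t/\lambda)$. It lies within two standard deviations of its mean with probability at least $3/4$. Undoing the tilt gives the lower bound $\frac34e^{-t^2/2-2t}$, which suffices. The case $t=0$ is immediate. ∎

**Lemma 4.5.** *(a) For fixed $w\neq0$, with probability at least $1-M^{-2}$, the $i$-th largest magnitude in $z_D$ is at most $|a|+\Phi_w(t_i)+(\Delta+2)\nu$ for every $i$.*

*W.h.p. the following hold simultaneously for all $w$.*

*(b) For every real $b$ with $p:=\mathbb P(a+r\ge b)\ge M^3\ln N/N$, at least $Np/(4M)$ indices $n\in D\setminus V$ have $s_nz_n\ge b$.*

*(c) If $a=1$, $\nu\le(\ln M)^{-3/2}$, $B\subset V$ and $|B|\le N/2$, then*
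$$S_m(z_{D\setminus B})\ge\sum_{i\le m}\bigl(1+\Phi_w(t_i)-o(1)\bigr)\qquad(1\le m\le|D\setminus B|).$$

*Proof.* (a) By Lemma 4.4 and Markov's inequality, the probability that at least $i$ indices have $|r_n|>\Phi_w(t_i+\Delta)$ is at most $2M^{-9/2}e^{-\Delta t_i}$. The sum over $i=1,2,4,\dots$ is $O(M^{-9/2})$, because these values of $t_i^2$ are $2\ln2$ apart. Rounding $i$ down to a power of two increases $t_i$ by less than $2$.

(b) The claim is vacuous unless $N\ge M^3$. In that case some residue class modulo $M$ contains $n_0\ge N/(2M)$ indices of $D\setminus V$. The vectors $s_nX_n$ for these indices are i.i.d. The variable $s_nz_n$ is linear in $s_nX_n$ and has the law of $a+r$.

For a class of sets of VC dimension $h$, the relative deviation inequality [10] states that the empirical measure $P_{n_0}$ satisfies
$$\mathbb P\left(\sup_H\frac{P(H)-P_{n_0}(H)}{\sqrt{P(H)}}>y\right)\le4(2n_0+1)^he^{-n_0y^2/4}.$$
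Apply it to half-spaces, with $h=3L_G+1\le2M$ and $y^2=M^3\ln N/(4N)$. The right side tends to zero. Outside this event, each half-space in question contains at least $n_0p/2$ sample points.

(c) Suppose first that $t_m\ge\Delta$. For $i\le m$, take $b=1+\Phi_w(t_i-\Delta)-2\nu$. For large $M$, Lemma 4.4 gives
$$Np\ge ie^{(\Delta-2)t_i/2}\ge M^3ie^{2t_i}\ge M^3\max(i,\ln N).$$
By (b), the $i$-th largest magnitude is at least $b\ge1+\Phi_w(t_i)-(\Delta+2)\nu$, and $\Delta\nu=o(1)$.

Now suppose that $t_m<\Delta$. The average of $t_i^2$ over $i\le m$ is at most $t_m^2+2$, so the average of $\Phi_w(t_i)$ is $o(1)$. Since $S_m/m$ is at least the mean magnitude, it remains to show that the mean of $|r_n|$ over $D\setminus B$ is $o(1)$.

For independent signs or standard Gaussians $\theta_i$ and $d_1\times d_2$ matrices $E_i$, we have [11]
$$\mathbb P\left(\Bigl\|\sum\theta_iE_i\Bigr\|\ge y\right)\le(d_1+d_2)e^{-y^2/(2v)},\qquad v=\max\left(\Bigl\|\sum E_iE_i^{\mathsf T}\Bigr\|,\Bigl\|\sum E_i^{\mathsf T}E_i\Bigr\|\right).$$
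Split $D$ into groups of between $M$ and $2M$ indices. For each group, the matrices $(s_{n-j})$, $(\xi_{n-j})$ and $(\zeta_{n-j})$ have this form with $v\le2M$. Their expected squared norms are therefore $O(M\ln M)$. Summing over groups and using Markov's inequality, we get w.h.p. $\sum_Dr_n^2\le N\nu^2(\ln M)^2=o(N)$ for all the equalizers concerned. ∎

### 4.2. Outputs near the training block

We use the following theorem of Krahmer, Mendelson and Rauhut [12, Section 4].

**Theorem 4.6.** *Let $A$ consist of $m$ fixed rows of an $n\times n$ circulant matrix generated by independent signs or standard Gaussians. Let $0<\delta<1$ and $m\ge C\delta^{-2}h(\ln n)^4$, where $C$ is an absolute constant. With probability at least $1-1/n$, every $h$-sparse $\lambda$ satisfies $\bigl|\|A\lambda\|^2-m\|\lambda\|^2\bigr|\le\delta m\|\lambda\|^2$.*

Assume (A), and put $k=\lceil(\alpha+1)M/\Gamma\rceil$. Then $L_T\le k$ for large $M$, $\ln M=o(k)$, and $k=O(M/(\ln M)^5)$. Let $\varphi_n^0$ be $\varphi_n$ with the coordinates outside $I_0$ set to zero.

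**Lemma 4.7.** *W.h.p. $\max_V|x_n-s_n|=o(1)$, and the following hold.*

*(a) For every $6k$-sparse $\lambda\in\mathbb R^V$, both $\|\sum\lambda_n\varphi_n\|^2$ and $\|\sum\lambda_n\varphi_n^0\|^2$ equal $(1+o(1))M\|\lambda\|^2$. Also $\|\sum\lambda_nX_n\|^2\le2M\|\lambda\|^2$.*

*(b) For every $E\subset I$, the matrix $(x_{n-j})_{n\in T,j\in E}$ has squared norm at most $2k+C|E|\sqrt{k\ln M}$.*

*(c) For every $A\subset V$ with $|A|\le2k$ and every $b\in\mathbb R^A$, there is $q$ supported on $I_0$ such that*
$$\langle q,\varphi_n\rangle=b_n\ \ (n\in A),\qquad \|q\|\le(1+o(1))\frac{\|b\|}{\sqrt M},\qquad \max_{V\setminus A}|\langle q,\varphi_n\rangle|\le o(1)\frac{\|b\|}{\sqrt k}.$$

*Proof.* The first claim holds because $\sigma\sqrt{\ln M}\to0$. For (a), apply Theorem 4.6 separately to $s$, $\xi$ and $\zeta$, with circulants of order $4M^2$ and $\delta=O((\ln M)^{-1/2})$. Then use $\sigma\to0$.

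For (b), enlarge $T$ to an interval of length $k$. As in [13], the inner product of two distinct columns splits into two sums of independent centered terms, because the index pairs involved form disjoint paths. By Bernstein's inequality, w.h.p. all these inner products are $O(\sqrt{k\ln M})$ and all squared column norms are at most $2k$. Apply Gershgorin's theorem.

For (c), we use the iteration of Candès and Tao [14]. Let $\mathbf G$ be the Gram matrix of the vectors $\varphi^0_n/\sqrt M$, $n\in V$. By (a), all principal submatrices of $\mathbf G-\mathrm{Id}$ of order $6k$ have norm at most some $\delta=o(1)$.

Let $b^0$ be $b$ extended by zeros. Given a $3k$-sparse $b^i$, put $e^i=(\mathbf G-\mathrm{Id})b^i$. Let $-b^{i+1}$ be the restriction of $e^i$ to the union of $A$ and the positions of its $k$ largest magnitudes. Then $\|b^{i+1}\|\le\delta\|b^i\|$. The vector $e^i+b^{i+1}$ vanishes on $A$ and has entries of magnitude at most $\delta\|b^i\|/\sqrt k$.

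For $\lambda=\sum_ib^i$, telescoping gives $\mathbf G\lambda=b^0+\sum_i(e^i+b^{i+1})$. Take $q=M^{-1}\sum_n\lambda_n\varphi_n^0$. Its norm is bounded by applying (a) to each $b^i$. ∎

### 4.3. Shrinking the outputs of an efficient equalizer

**Lemma 4.8.** *Assume (A) and fix $\rho_0\in(R(\alpha,\beta),1]$. There is $c>0$ such that, on the event of Lemma 4.7 and for large $M$, the following holds. For every $w=(1,u)$ with $\rho(w)\ge\rho_0$, there are an equalizer $w'=(a',u')$ with $a'>0$ and $\nu(w')=O(\sigma)$, and a set $B\subset D\cap V$ with $|B|\le k$, such that*

1. *$z_T(w')=z_T(w)$;*
2. *$a'+\Phi_{w'}(t)\le1+\Phi_w(t)-c$ for $0\le t\le t_1$;*
3. *$|z_n(w')|\le|z_n(w)|-c$ for $n\in B$;*
4. *$|z_n(w')|\le1+\Phi_w(t_1)-c$ for the other $n\in D\cap V$.*

*Proof.* By (2), $\|u\|\le\sigma e_0$, where $e_0=\sqrt{1/\rho_0-1}$. By (4),
$$\chi:=\frac{\sqrt\alpha\,e_0-1}{\sqrt{1+e_0^2}}=\sqrt{\alpha(1-\rho_0)}-\sqrt{\rho_0}<\sqrt\beta .$$
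Also $\|x_T\|^2=(\alpha+o(1))\sigma^2M$. We take $a'=1-\theta$ for a small constant $\theta>0$.

**Case $\beta>0$.** Here $\sigma t_1\to\beta^{-1/2}<\infty$. Put $\omega=(\ln M/k)^{1/8}=o(1)$ and $E=\{j\ne0:|g_j|>\omega\sigma^2\}$. Let $\tilde u$ be $u$ with these taps set to zero, and let $e=\|\tilde u\|/\sigma\le e_0$.

We first claim that
$$\Phi_w(t)\ge\sigma t\sqrt{1+e^2}-o(1)\qquad(0\le t\le t_1).\tag{5}$$
If $\lambda\le\omega^{-1/2}\sigma^{-2}$, then $|\lambda g_j|\le\sqrt\omega$ for $j\notin E\cup\{0\}$. Hence $\Lambda_w(\lambda)\ge(1-\omega)\lambda^2\sigma^2(1+e^2)/2$, which gives the required bound on the ratio defining $\Phi_w$. For larger $\lambda$, that ratio is at least $\lambda\sigma^2/2\ge\omega^{-1/2}/2\to\infty$. This proves (5).

Since $|E|=O(M/(k\omega^2))$, the matrix in Lemma 4.7(b) has squared norm $o(M)$. Together with Lemma 4.7(a), this shows that the vector $b_n=\theta x_n+\langle u,\varphi_n\rangle$, $n\in T$, satisfies
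$$\|b\|\le\sigma\sqrt M\,\bigl(\theta\sqrt\alpha+e+o(1)\bigr)=O(\sqrt k).$$
Let $q$ interpolate $b$ as in Lemma 4.7(c). Take $w'=(1-\theta,q)$ and $B=\emptyset$. The training outputs are unchanged, and all other outputs in $V$ have magnitude $1-\theta+o(1)$. Finally,
$$\frac{\nu(w')}{\sigma}\le\sqrt{(1-\theta)^2+(e+\theta\sqrt\alpha)^2}+o(1)\le\sqrt{1+e^2}+\theta\chi+O(\theta^2)+o(1),$$
because $(\sqrt\alpha\,e-1)/\sqrt{1+e^2}$ increases with $e$. Using $\Phi_{w'}(t)\le t\nu(w')$ and (5), we get
$$a'+\Phi_{w'}(t)\le1+\Phi_w(t)-\theta\left(1-\frac{\max(\chi,0)}{\sqrt\beta}\right)+O(\theta^2)+o(1).$$
This gives property 2 for small $\theta$.

**Case $\beta=0$.** Now $\sqrt\alpha\,e_0<1$ and $\Phi_w(t_1)\ge\sigma t_1\to\infty$. Let
$$B=\{n\in D\cap V:|r_n|>\Phi_w(t_1)\}.$$
We claim that $|B|<m:=\lceil4M/t_1^2\rceil=o(k)$. Otherwise, let $\bar X$ be the average of $\operatorname{sign}(r_n)X_n$ over $m$ indices of $B$. The error functional takes a value $\bar r>\Phi_w(t_1)$ at $\bar X$. The symbol coordinates of $\bar X$ lie in $[-1,1]$, and Lemma 4.7(a) gives $\|\bar X\|^2\le2M/m\le t_1^2/2$.

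The convex conjugate of $\ln\cosh$ is $\sum_{i\ge1}v^{2i}/(2i(2i-1))\le v^2$ on $[-1,1]$, so
$$yv\le\ln\cosh y+v^2\qquad(|v|\le1).\tag{6}$$
Use (6) on the symbol coordinates and $yv\le y^2/2+v^2$ on the others. This gives $\lambda\bar r\le\Lambda_w(\lambda)+t_1^2/2$ for every $\lambda>0$. Thus $\bar r\le\Phi_w(t_1)$, a contradiction.

Apply Lemma 4.7(c) on $T\cup B$, with $b_n=x_n$ on $T$ and $b_n=x_n-\operatorname{sign}z_n$ on $B$. Then $\|q\|\le\sigma(\sqrt\alpha+o(1))$. Take $w'=(1-\theta,u+\theta q)$.

The training outputs are unchanged. On $B$ we have $|z_n|>1$, so the magnitudes fall by $\theta$. Elsewhere in $D\cap V$, the new output is $(1-\theta)s_n+r_n+o(1)$. This proves properties 1, 3 and 4.

Each coordinate $u_j$ enters $\Lambda_w$ through an even function of $\lambda u_j$ whose second derivative lies in $[0,1+\sigma^2]$. Taylor's theorem and the Cauchy–Schwarz inequality give
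$$\begin{aligned}\Lambda_{w'}(\lambda)-\Lambda_w(\lambda)&\le\frac{\lambda^2}2\Bigl[\sigma^2(\theta^2-2\theta)+(1+\sigma^2)\bigl(2\theta\|u\|\|q\|+\theta^2\|q\|^2\bigr)\Bigr]\\&\le\frac{\lambda^2\sigma^2}2\Bigl[-2\theta(1-\sqrt\alpha\,e_0)+\theta^2(1+\alpha)+o(1)\Bigr].\end{aligned}$$
For small $\theta$ the bracket is negative. Hence $\Phi_{w'}\le\Phi_w$, and property 2 follows. ∎

### 4.4. Proof of Theorem 4.1

The equalizer $w'$ depends on the whole packet, so Lemma 4.5(a) does not apply to it. We replace it by equalizers that depend on only part of the packet, and then average them.

**Surrogate costs.** For $1\le\ell\le M$ and $w\ne0$, define $v^\ell(w)\in\mathbb R^D$ as follows. Its entry at $n\in D\cap V_\ell$ is $|z_n(w)|+\nu(w)$. Its remaining entries, in any order, are
$$|a|+\Phi_w(t_i)+2\Delta\nu(w),\qquad i=1,\dots,|D\setminus V_\ell| .$$
Put $J_\ell(w)=\Psi(z_T(w),v^\ell(w))$.

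Condition on the windows indexed by $V_\ell$. Then $J_\ell$ is a fixed function, and the joint law of the windows outside $V_{\ell+1}$ is unchanged. Choose a minimizing sequence for $J_\ell$, taking it constant if the infimum is attained. By Lemma 4.5(a) and Fatou's lemma, with probability at least $1-M^{-2}$, infinitely many of its members satisfy the bound of that lemma on $D\setminus V_{\ell+1}$.

W.h.p. this holds for all $\ell\le M$. We assume this event, together with those of Lemmas 4.5(c) and 4.7.

**Comparison.** Let $w$ have finite cost and efficiency at least $R(\alpha,\beta)+\epsilon$. We show that some $w'\ne0$ with the same training outputs satisfies
$$S_m(v^\ell(w'))<S_m(z_D(w))\qquad\text{for all }m,\ell.\tag{7}$$
Both sides are homogeneous, so we may assume $a=1$ in proving (7). Take $w'$ and $B$ from Lemma 4.8, and put $B_\ell=B\cap V_\ell$.

On $B_\ell$, each entry of $v^\ell(w')$ is less than $|z_n(w)|$. By properties 2 and 4, the $i$-th largest of the other entries is at most
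$$1+\Phi_w(t_{i'})-c+o(1),\qquad i'=\max(1,i-|V|).$$
Since $i/i'\le|V|+1$, we have $t_{i'}\le t_i+\Delta$. The bound is therefore at most $1+\Phi_w(t_i)-c+o(1)$.

Lemma 4.5(c) now gives strict inequalities for all $S_m$ on $D\setminus B_\ell$. Such inequalities are preserved when vectors are concatenated, which proves (7). By (3),
$$J_\ell(w')\le J(w)\qquad(1\le\ell\le M),\tag{8}$$
with strict inequality if $\Psi$ is strict.

**Averaging.** For each $\ell$, choose a member $w^\ell$ of the minimizing sequence that satisfies $J_\ell(w^\ell)\le J_\ell(w')$ and the bound of Lemma 4.5(a) on $D\setminus V_{\ell+1}$. Denote its main tap by $a_\ell$, and put $\nu_\ell=\nu(w^\ell)>0$. For $n\in D$, define
$$\tilde z^\ell_n=\begin{cases}|a_\ell|+\nu_\ell,&n\in V_{\ell+1}\setminus V_\ell,\\|z_n(w^\ell)|+\nu_\ell,&\text{otherwise.}\end{cases}$$
After a permutation, $\tilde z^\ell\le v^\ell(w^\ell)$ entrywise. Hence $\Psi(z_T(w^\ell),\tilde z^\ell)\le J_\ell(w')$.

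Let $\bar w$ and $\tilde z$ be the averages of the $w^\ell$ and the $\tilde z^\ell$ with weights $p/\nu_\ell$, where $p>0$ makes the weights sum to one. Each index lies in at most one layer $V_{\ell+1}\setminus V_\ell$. On that layer, Lemma 4.7(a) gives $|z_n(w^\ell)|\le|a_\ell|+\sqrt{2M}\,\nu_\ell$. Consequently,
$$|z_n(\bar w)|\le\tilde z_n-pM+p\sqrt{2M}<\tilde z_n\qquad(n\in D).\tag{9}$$
By (3), convexity and (8),
$$J(\bar w)\le\Psi(z_T(\bar w),\tilde z)\le\max_\ell J_\ell(w')\le J(w).$$
If $\Psi$ is strict, the last inequality is strict, so $w$ is not a minimizer.

For general $\Psi$, (9) survives all small perturbations of $\bar w$ that preserve its training outputs. Such perturbations exist because $L_T<M$. Infinitely many equalizers therefore cost at most $J(w)$, so $w$ is not a unique minimizer. ∎

### 4.5. Proof of Theorem 4.2

For $\mu>1$, put $\Theta=(\mu-1)^2+\mu^2/\alpha$ and $\rho_\mu=(\mu-1)^2/\Theta$. Then
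$$\sqrt{\alpha(1-\rho_\mu)}-\sqrt{\rho_\mu}=\Theta^{-1/2}.$$
As $\mu$ increases from $1$, $\Theta$ increases from $1/\alpha$ to infinity. By (4), we can fix $\mu$ with $\beta\Theta<1$ and $\rho_\mu>R(\alpha,\beta)-\epsilon/2$.

**The averaged cost.** Let $\bar x=L_T^{-1}\sum_Ts_nx_n$ and $\bar\varphi=L_T^{-1}\sum_Ts_n\varphi_n$. W.h.p. $\bar x=1+o(1)$. By Lemma 4.7(a), the part of $\bar\varphi$ on $I_0$ has squared norm $(1+o(1))\Gamma/\alpha$. The splitting argument of Lemma 4.7(b) gives
$$\kappa:=\mu\|\bar\varphi\|_\infty=O\bigl(\sqrt{\ln M/L_T}\bigr)=o(1).$$
Define
$$\begin{aligned}\bar J(w)&=\ln\mathbb E\cosh z-\mu\bigl(a\bar x+\langle u,\bar\varphi\rangle\bigr)\\&=\sum_j\Bigl(\ln\cosh g_j+\tfrac12\sigma^2g_j^2+\tfrac12f_j^2\Bigr)-\mu\bigl(a\bar x+\langle u,\bar\varphi\rangle\bigr).\end{aligned}$$
Let $w^\circ=(a^\circ,u^\circ)$ minimize $\bar J$ among pairs supported on $I_0$. This problem separates by coordinates. The equation $\tanh a^\circ+\sigma^2a^\circ=\mu\bar x$ gives $a^\circ=(\mu-1+o(1))\Gamma$. The other equations give $u_j^\circ=(1+o(1))\mu\bar\varphi_j$, uniformly on $I_0$. Hence
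$$\nu(w^\circ)^2=(\Theta+o(1))\Gamma,\qquad\rho(w^\circ)=\rho_\mu+o(1).$$

Use the norm $|w|^2=\sigma^2a^2+\|u\|^2$. Fix $\delta>0$ so small that, on the ball $|w-w^\circ|\le\delta\sqrt\Gamma$ and for large $M$,
$$a>0,\qquad\rho(w)\ge\max\{R(\alpha,\beta)-\epsilon,\rho_\mu/2\},\qquad\nu^2\le2(1-c_1)\ln N\tag{10}$$
for a constant $c_1>0$. This is possible because $\beta\Theta<1$.

Since $\|u^\circ\|_\infty=o(1)$, changing a coordinate of $u$ in $I_0$ by $y$ increases $\bar J$ by at least $c_2\min(y^2,|y|)$, for an absolute constant $c_2>0$. The same holds for a change $y$ in $\sigma a$.

There are at most $4L_C$ coordinates outside $I_0$. By (6) with $|v|=2\kappa$, such a coordinate with value $y$ contributes at least $\frac12\ln\cosh y-2\kappa^2$. Our assumptions give $\kappa^2L_C=o(\sqrt\Gamma)$. Also $\sum_j\min(y_j^2,|y_j|)\ge\|y\|$ whenever $\|y\|\ge1$. On the boundary of the ball we therefore have, with $c_3>0$ constant,
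$$\bar J(w)\ge\bar J(w^\circ)+c_3\sqrt\Gamma .\tag{11}$$

**The actual cost.** Let $J$ be the cost of Setting S. The equalizer $w^\circ$ is independent of the data windows. Markov's inequality gives, w.h.p.,
$$J(w^\circ)\le\bar J(w^\circ)+\ln N+\ln M.\tag{12}$$

For $w$ in the ball, put $b=a+\Phi_w(\nu)+2\nu$. Apply Lemma 4.4 at $t=\nu+4\nu/(\sigma a)=\nu+O(1)$, where $\Phi_w(t)\ge\Phi_w(\nu)+4\nu$. By (10),
$$\mathbb P(a+r\ge b)\ge N^{-1+c_1/2}\ge M^3\ln N/N .$$
The last step uses $\ln M=o(\ln N)$, which follows from $\beta<\infty$. Integrating Lemma 4.5(b) against $e^y\,dy$ over the levels $y\le b$ yields
$$\sum_De^{s_nz_n}\ge\frac N{4M}\,\mathbb E\bigl[e^{a+r};\,a+r\le b\bigr].$$

By the proof of Lemma 4.4, the law of $r$ tilted by $e^r$ has mean $\Lambda_w'(1)\le\Phi_w(\nu)$ and variance at most $\nu^2$. The last expectation is thus at least $\frac34\mathbb Ee^{a+r}\ge\frac34\mathbb E\cosh z$. It follows that, throughout the ball,
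$$J(w)\ge\bar J(w)+\ln N-\ln(11M).\tag{13}$$

Since $\ln M=o(\sqrt\Gamma)$, (11)–(13) give $J>J(w^\circ)$ on the boundary. By convexity, $J$ attains its minimum, and does so only inside the ball. Now apply (10). ∎

### 4.6. Proof of Theorem 4.3

By Theorem 4.6, the vectors $(\zeta_{n-j})_{j\in I_0}$, $n\in T$, w.h.p. have a Gram matrix with all eigenvalues $(1+o(1))L_E$. Also $\|x_T\|^2=(1+o(1))(1+\sigma^2)L_T$ w.h.p. Let $q$ be the least-norm solution of
$$\sum_{j\in I_0}q_j\zeta_{n-j}=x_n\qquad(n\in T).$$
Then $\|q\|^2/\sigma^4=(1+o(1))\gamma$.

Replace $a$ by $(1-\theta)a$ and $f$ by $f+\theta aq$. This preserves the training outputs and all $g_j$ with $j\neq0$. The variance of the Gaussian part of the output changes by at most
$$\sigma^2a^2(\theta^2-2\theta)+2\theta|a|\nu\|q\|+\theta^2a^2\|q\|^2 .\tag{14}$$

For (b), suppose that the SINR exceeds $\|q\|^2/\sigma^4$. Then $\nu\|q\|<\sigma^2|a|$, so (14) is negative for small $\theta>0$. By Jensen's inequality, shrinking the coefficient of $s_n$ cannot increase $\mathbb E\psi(z)$. Reducing the Gaussian variance strictly decreases it, since $\psi$ is not affine. Thus $w$ is not a minimizer.

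For (a), suppose that the SINR exceeds the stated bound, and normalize $a=1$. Then $\nu\le(\ln M)^{-3/2}$ and $\nu\|q\|\le\sigma^2/2$. Since $\nu\ge\sigma$, we also have $\|q\|\le\sigma/2$, so (14) is negative at $\theta=1/2$. The resulting $w'$ has $\nu(w')\le\nu(w)$ and satisfies properties 1 and 2 of Lemma 4.8 with $c=1/2$.

Now use the argument of Section 4.4 with the single index $\ell=0$. Because $D\cap V_1=\emptyset$, Lemma 4.7, properties 3 and 4, and the averaging are unnecessary. Taking $\bar w=w^0$ shows that $w$ is not a solution. ∎

## 5. NUMERICAL EXAMPLE AND CONCLUSION

Under (A) with $\beta<\infty$, Theorem 4.1 and (4) show that an efficiency $\rho\in(0,1)$ requires
$$L_T\ge(1-o(1))\,\frac{2L_E}{1-\rho}\left(\sqrt{\frac\rho\Gamma}+\frac1{\sqrt{2\ln N}}\right)^2 .\tag{15}$$
Theorem 4.2 shows that the constant is optimal when $L_C^2\ln M=o(M)$.

As an example, allow a 3 dB loss, so that $\rho=1/2$. The requirement becomes $(M/\Gamma)(1+\sqrt{\Gamma/\ln N})^2$. For $\Gamma=M^{1/3}$, a packet of length $e^\Gamma$ needs $4M^{2/3}$ training symbols, and an arbitrarily long packet still needs $M^{2/3}$. These are asymptotic evaluations of (15), not simulations.

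Logarithmic training corresponds to $\alpha=0$, so its efficiency tends to zero throughout the SNR range in (A), for every $N\ge M$. At fixed SNR, Theorem 4.3(b) shows that the SINR under its infinite-packet costs tends to zero even with $M/(\ln M)^5$ training symbols.

These limits concern a single symmetric convex program on lossless channels. They do not apply to nonconvex methods or to a subsequent decision-directed stage. Within that class, they show that the logarithmic guarantee of [2] cannot be extended to a bounded decibel loss in this SNR range.

## 6. REFERENCES

[1] S. Vembu, S. Verdú, R. Kennedy, and W. Sethares, "Convex cost functions in blind equalization," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[2] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization," *Proc. IEEE ICASSP*, 2016.

[3] B. B. Yılmaz and A. T. Erdoğan, "Compressed training adaptive equalization: Algorithms and analysis," *IEEE Trans. Communications*, vol. 65, 2017.

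[4] B. B. Yılmaz and A. T. Erdoğan, "Compressed training based massive MIMO," *IEEE Trans. Signal Processing*, vol. 67, 2019.

[5] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerospace and Electronic Systems*, vol. 10, 1974.

[6] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[7] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[8] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[9] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[10] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Applied Mathematics*, vol. 47, 1993.

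[11] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, 2015, Theorem 4.1.1.

[12] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[13] J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Information Theory*, vol. 56, 2010.

[14] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Information Theory*, vol. 51, 2005.
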